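# A short proof of two convergence theorems for split feasibility problems, with corrected step size conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Petrot, Suwannaprapa and Dadashi proposed two parallel algorithms for a consistent split feasibility problem in Hilbert spaces. The problem involves finitely many sums of an $\alpha$-inverse strongly monotone operator and a maximal monotone operator, and finitely many nonexpansive mappings. We derive the convergence of both algorithms from one elementary inequality between two forward-backward steps. The original theorems allow arbitrary step sizes $\beta_n\in(0,2\alpha)$, and we show that in this form they are false. We prove weak convergence of the first algorithm when $\{\beta_n\}$ stays in a compact subinterval of $(0,2\alpha)$, and strong convergence of the second when $\beta_n\in(0,2\alpha]$ and $\sum\beta_n^2=\infty$. These conditions include every case covered by the original proofs, and the admissible range of the other step size is doubled.

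**MSC:** 47H05; 47H09; 47J25

**Keywords:** Maximal monotone operator; Inverse strongly monotone operator; Forward-backward step; Split feasibility problem

## 1 Introduction

Many reconstruction problems ask for a point that satisfies several convex constraints at once. This is the convex feasibility problem, surveyed in [1]. In the split feasibility problem of Censor and Elfving [2], some constraints are imposed on the image of the point under a linear operator. Byrne's CQ method [3] handles these by a gradient step. When a constraint is the zero set of a sum of two monotone operators, the natural substitute for a projection is a forward-backward step [4].

Petrot, Suwannaprapa and Dadashi [5] combined these settings. Let $H_1,H_2$ be real Hilbert spaces and let $L:H_1\to H_2$ be a nonzero bounded linear operator. For $i=1,\dots,M$, let $A_i:H_1\to H_1$ be $\alpha_i$-inverse strongly monotone and let $B_i:H_1\to2^{H_1}$ be maximal monotone. For $j=1,\dots,N$, let $T_j:H_2\to H_2$ be nonexpansive, with fixed point set $F(T_j)$. Put $\alpha=\min_i\alpha_i$. The problem is to find a point of

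$$\mathcal F=\Big(\bigcap_{i=1}^M(A_i+B_i)^{-1}(0)\Big)\cap L^{-1}\Big(\bigcap_{j=1}^NF(T_j)\Big),\tag{1.1}$$

which is assumed nonempty. The main results of [5], Theorems 3.5 and 4.2, assert weak convergence of a parallel algorithm and strong convergence of its hybrid version, for step sizes

$$0<a\le\lambda_n\le b<\frac1{2\|L\|^2},\qquad 0<\beta_n<2\alpha .$$

The condition on $\beta_n$ has to be corrected, since both statements fail on the real line (Example 6.1). The proofs in [5] use more than this condition. Both rely on [5, Lemma 3.4], which assumes $\beta_n\to\beta>0$. The weak convergence proof also uses firm nonexpansiveness of $I-\beta_nA_i$, which is guaranteed only for $\beta_n\le\alpha$. We prove the following statements, which contain all these cases.

- The parallel algorithm converges weakly to a point of $\mathcal F$ if $\{\lambda_n\}$ and $\{\beta_n\}$ lie in compact subintervals of $(0,1/\|L\|^2)$ and $(0,2\alpha)$, respectively (Theorem 3.2). No weaker restriction on the set of allowed values of $\beta_n$ in $(0,2\alpha)$ suffices.
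- The hybrid algorithm converges strongly to $P_{\mathcal F}x_1$ if $0<a\le\lambda_n\le1/\|L\|^2$, $0<\beta_n\le2\alpha$ and $\sum\beta_n^2=\infty$ (Theorem 4.1).

The main work in such proofs is to show that weak cluster points are solutions although the step size varies. In [5] this takes the composition rule for averaged mappings, the resolvent identity, the demiclosedness principle and a separate estimate for the $T_j$. General theory offers other routes. One can use the calculus of weakly regular sequences of operators of Cegielski, Reich and Zalas [6, 7], or the parametric demiclosedness principle of Atenas et al. [8], which requires continuity in the step size. One can also use the maximal monotonicity of $A_i+B_i$ and a closedness property of its graph. Svaiter's analysis of the forward-backward method [9] does this through $\varepsilon$-enlargements, and is the closest to ours.

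The proof below needs none of these tools. We compare two forward-backward steps with different starting points and different step sizes. If the second step starts at a solution, the comparison is the descent inequality. If it starts at a weak cluster point, the same comparison shows that this point is a solution. The steps involving $T_j$ are forward-backward steps too, so they need no separate convergence argument. We import only the existence of resolvents and projections, which is needed to define the algorithms, and basic properties of weak convergence.

Several ingredients are known. The completion of the square in Lemma 2.1 is the Monteiro–Svaiter transportation formula [9, Lemma 2.8], and testing a weak limit by monotonicity is Minty's device. Steps of different sizes are compared, for another purpose, in [10]. Lemma 2.2 is known; see [7, 11]. Selection of the farthest candidate is studied in [12, 13]. Theorem 3.2 ends with Opial's argument [14], and Theorem 4.1 uses the standard Cauchy argument for the shrinking projection method of [15]. The condition $\sum\beta_n^2=\infty$ comes from the proximal point algorithm [16]; see [17] for its use together with compactness. Our contribution is the reduction of both theorems to inequality (2.3), and the correction of their hypotheses.

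Section 2 proves this inequality. Sections 3 and 4 treat the two algorithms, Section 5 records special cases, and Section 6 contains the counterexamples.

## 2 Preliminaries

Let $H$ be a real Hilbert space. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. A mapping is *nonexpansive* if it is $1$-Lipschitz. For $\kappa>0$, an operator $A:H\to H$ is *$\kappa$-inverse strongly monotone* ($\kappa$-ism) if

$$\langle Ax-Av,x-v\rangle\ge\kappa\|Ax-Av\|^2,\qquad x,v\in H.$$

An operator $B:H\to2^H$ is *monotone* if $\langle x^*-v^*,x-v\rangle\ge0$ whenever $x^*\in Bx$ and $v^*\in Bv$. It is *maximal monotone* if, in addition, it has no proper monotone extension. In that case the resolvent $J_s^B=(I+sB)^{-1}$ is single-valued and defined on all of $H$ for every $s>0$ [18].

The metric projection $P_C$ onto a nonempty closed convex set $C$ satisfies

$$\|P_Cx-x\|^2+\|v-P_Cx\|^2\le\|v-x\|^2,\qquad x\in H,\ v\in C.\tag{2.1}$$

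**Lemma 2.1** *Let $A$ be $\kappa$-ism, let $B$ be maximal monotone, and put $S_s=J_s^B(I-sA)$ for $s>0$.*

(a) *If $0\in(A+B)u$, then for all $x\in H$ and $s>0$,*

$$\|S_sx-u\|^2\le\|x-u\|^2-\Big(1-\frac s{2\kappa}\Big)\|x-S_sx\|^2 .$$

(b) *If $v_n\rightharpoonup p$, $\{s_n\}$ is positive and bounded, and $(v_n-S_{s_n}v_n)/s_n\to0$, then $0\in(A+B)p$.*

*Proof* By the definition of the resolvent,

$$z=S_sx\iff\frac{x-z}s-Ax\in Bz.\tag{2.2}$$

In particular, the fixed points of $S_s$ are the zeros of $A+B$. Given $x,p\in H$, put

$$e=x-S_sx,\qquad f=p-S_\kappa p,\qquad w=Ax-Ap.$$

Then $S_sx-S_\kappa p=(x-p)-(e-f)$. Using (2.2) and the monotonicity of $B$, then the assumption on $A$, and finally completing the square, we get

$$\begin{aligned}\Big\langle\frac es-\frac f\kappa,\ S_sx-S_\kappa p\Big\rangle&\ge\langle w,(x-p)-(e-f)\rangle\\&\ge\kappa\|w\|^2-\langle w,e-f\rangle\ \ge\ -\frac{\|e-f\|^2}{4\kappa}.\end{aligned}\tag{2.3}$$

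(a) Take $p=u$. Then $f=0$, so $2\langle e,S_sx-u\rangle\ge-\frac s{2\kappa}\|e\|^2$. Insert this in $\|x-u\|^2=\|S_sx-u\|^2+2\langle e,S_sx-u\rangle+\|e\|^2$.

(b) Take $x=v_n$ and $s=s_n$. The vector $f$ does not depend on $n$, while $e/s\to0$, $e\to0$ and $S_sx-S_\kappa p\rightharpoonup f$. In the limit, (2.3) reads $-\|f\|^2/\kappa\ge-\|f\|^2/(4\kappa)$. Hence $f=0$, that is, $0\in(A+B)p$. $\square$

**Lemma 2.2** *Let $T:H_2\to H_2$ be nonexpansive, with $L^{-1}(F(T))\neq\emptyset$. Then $G=L^*(I-T)L$ is $\frac1{2\|L\|^2}$-ism, and $G^{-1}(0)=L^{-1}(F(T))$.*

*Proof* For $x,v\in H_1$, put $r=(I-T)Lx-(I-T)Lv$. Nonexpansiveness gives $\|L(x-v)-r\|^2\le\|L(x-v)\|^2$, that is,

$$\|r\|^2\le2\langle Gx-Gv,x-v\rangle.\tag{2.4}$$

The first claim follows because $\|Gx-Gv\|\le\|L\|\|r\|$. Clearly $G$ vanishes on $L^{-1}(F(T))$. Conversely, if $Gx=0$, then (2.4) with $v\in L^{-1}(F(T))$ gives $(I-T)Lx=r=0$. $\square$

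## 3 Parallel algorithm

From now on the data are those of (1.1), with $\mathcal F\ne\emptyset$, and

$$0<a\le\lambda_n\le\frac1{\|L\|^2},\qquad0<\beta_n\le2\alpha.\tag{3.1}$$

Given $x_n\in H_1$, both algorithms of [5] compute

$$\begin{cases}y_{j,n}=x_n+\lambda_nL^*(T_j-I)Lx_n,& j=1,\dots,N,\\ y_n=\text{one of the }y_{j,n}\text{ farthest from }x_n,\\ z_{i,n}=J^{B_i}_{\beta_n}(I-\beta_nA_i)y_n,& i=1,\dots,M,\\ z_n=\text{one of the }z_{i,n}\text{ farthest from }x_n.\end{cases}\tag{3.2}$$

The *parallel algorithm* starts from any $x_1\in H_1$ and sets $x_{n+1}=z_n$. We first read off what Lemma 2.1 says about (3.2). Put $\delta_n=\|x_n-y_n\|+\|x_n-z_n\|$.

**Lemma 3.1** *Assume (3.1). Let $\{x_n\}$ be any sequence in $H_1$, and define $y_n,z_n$ by (3.2).*

(a) *For every $u\in\mathcal F$,*

$$\begin{aligned}\|y_n-u\|^2&\le\|x_n-u\|^2-(1-\lambda_n\|L\|^2)\|x_n-y_n\|^2,\\ \|z_n-u\|^2&\le\|y_n-u\|^2-\Big(1-\frac{\beta_n}{2\alpha}\Big)\|y_n-z_n\|^2.\end{aligned}$$

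(b) *If $x_n\rightharpoonup p$ and $\delta_n/\beta_n\to0$ along the same subsequence, then $p\in\mathcal F$.*

*Proof* By Lemma 2.2, $y_{j,n}$ is the step $S_{\lambda_n}x_n$ for $A=G_j:=L^*(I-T_j)L$, $B=0$ and $\kappa=1/(2\|L\|^2)$, and the corresponding zero set is $L^{-1}(F(T_j))$. Likewise, $z_{i,n}$ is the step $S_{\beta_n}y_n$ for $A=A_i$, $B=B_i$ and $\kappa=\alpha$. Thus (a) is Lemma 2.1(a).

Since $y_n$ and $z_n$ are the farthest candidates,

$$\|x_n-y_{j,n}\|\le\delta_n,\qquad\|y_n-z_{i,n}\|\le\|y_n-x_n\|+\|x_n-z_{i,n}\|\le\delta_n$$

for all $i,j$. Along the subsequence in (b), condition (3.1) gives $\delta_n\to0$, so $\delta_n/\lambda_n\to0$ and $y_n\rightharpoonup p$. Lemma 2.1(b) therefore applies to each of the $M+N$ steps, and $p\in\mathcal F$. $\square$

**Theorem 3.2** *Let the data be as in (1.1), with $\mathcal F\neq\emptyset$. If*

$$0<a\le\lambda_n\le b<\frac1{\|L\|^2},\qquad0<c\le\beta_n\le d<2\alpha,$$

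*then the sequence $\{x_n\}$ of the parallel algorithm converges weakly to a point of $\mathcal F$.*

*Proof* For $u\in\mathcal F$, adding the inequalities of Lemma 3.1(a) gives

$$(1-b\|L\|^2)\|x_n-y_n\|^2+\Big(1-\frac{\beta_n}{2\alpha}\Big)\|y_n-z_n\|^2\le\|x_n-u\|^2-\|x_{n+1}-u\|^2.\tag{3.3}$$

So $\|x_n-u\|$ is nonincreasing, and the right side tends to $0$. Since $c\le\beta_n\le d$, it follows that $\delta_n/\beta_n\to0$. By Lemma 3.1(b), all weak cluster points of the bounded sequence $\{x_n\}$ lie in $\mathcal F$.

If $p$ and $q$ are two of them, then $\|x_n-q\|^2-\|x_n-p\|^2$ converges, and hence so does $\langle x_n,p-q\rangle$. Its limit equals both $\langle p,p-q\rangle$ and $\langle q,p-q\rangle$, so $p=q$. Thus $\{x_n\}$ has exactly one weak cluster point, and converges weakly to it. $\square$

### 3.1 A deduced result

A mapping $T$ is *semi-compact* if every bounded sequence $\{v_n\}$ with $v_n-Tv_n\to0$ has a strongly convergent subsequence. Theorem 3.6 of [5] asserts strong convergence when some $T_j$ is semi-compact. This fails without a further assumption (Example 6.2). The following version holds, and it also lets $\beta_n$ approach the endpoints slowly.

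**Corollary 3.3** *In Theorem 3.2, weaken the condition on $\beta_n$ to $\beta_n\in(0,2\alpha)$ and $\sum\beta_n^2(2\alpha-\beta_n)=\infty$. Suppose that either $\dim H_1<\infty$, or some $T_j$ is semi-compact and $\inf_{\|x\|=1}\|Lx\|>0$. Then $\{x_n\}$ converges strongly to a point of $\mathcal F$.*

*Proof* Inequality (3.3) still holds, and summing it gives $\sum(2\alpha-\beta_n)\delta_n^2<\infty$. So there is a subsequence along which $\delta_n/\beta_n\to0$ and $x_n\rightharpoonup p$. By Lemma 3.1(b), $p\in\mathcal F$. In the first case this subsequence converges strongly.

In the second case, (2.4) and $\|G_jx_n\|\le\delta_n/a$ give $\|(I-T_j)Lx_n\|^2\le2\langle G_jx_n,x_n-p\rangle\to0$ along the subsequence. Along a further subsequence, $Lx_n\to Lp$ and hence $x_n\to p$.

In both cases the whole sequence converges, because $\|x_n-p\|$ is nonincreasing. $\square$

## 4 Parallel hybrid algorithm

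The *hybrid algorithm* of [5] starts from $x_1\in C_1=H_1$, computes $y_n,z_n$ by (3.2), and sets

$$\begin{cases}C_{n+1}=\{v\in C_n:\|z_n-v\|\le\|y_n-v\|\le\|x_n-v\|\},\\ x_{n+1}=P_{C_{n+1}}x_1.\end{cases}\tag{4.1}$$

**Theorem 4.1** *Let the data be as in (1.1), with $\mathcal F\neq\emptyset$. If (3.1) holds and $\sum\beta_n^2=\infty$, then the sequence $\{x_n\}$ of the hybrid algorithm is well defined and converges strongly to $P_{\mathcal F}x_1$.*

*Proof* After squaring, the inequalities in (4.1) are affine in $v$, and by Lemma 3.1(a) they hold on $\mathcal F$. By induction, each $C_n$ is closed, convex and contains $\mathcal F$, so the sequence is well defined. Put $\rho_n=\|x_n-x_1\|^2$. By (2.1),

$$\rho_n+\|v-x_n\|^2\le\|v-x_1\|^2,\qquad v\in C_n.\tag{4.2}$$

Taking $v\in\mathcal F$ shows that $\{\rho_n\}$ is bounded. Taking $v=x_m$ with $m\ge n$ gives $\|x_m-x_n\|^2\le\rho_m-\rho_n$. Hence $\{\rho_n\}$ converges, $\{x_n\}$ is a Cauchy sequence with some limit $p$, and $\sum\|x_{n+1}-x_n\|^2<\infty$.

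Since $x_{n+1}\in C_{n+1}$, both $y_n$ and $z_n$ lie within $\|x_{n+1}-x_n\|$ of $x_{n+1}$. Thus $\delta_n\le4\|x_{n+1}-x_n\|$, and $\sum\delta_n^2<\infty$. As $\sum\beta_n^2=\infty$, we have $\liminf\delta_n/\beta_n=0$, and Lemma 3.1(b) gives $p\in\mathcal F$.

Finally, letting $n\to\infty$ in (4.2) gives $\|p-x_1\|^2+\|v-p\|^2\le\|v-x_1\|^2$ for all $v\in\mathcal F$. So $p$ is the unique point of $\mathcal F$ nearest to $x_1$. $\square$

## 5 Applications

Two special cases considered in [5] follow by substitution. In both, let $\{\lambda_n\}$ and $\{\beta_n\}$ lie in compact subintervals of $(0,1/\|L\|^2)$ and $(0,\infty)$, respectively. Take $A_i=0$, which is $\alpha$-ism for every $\alpha>0$. Whenever the set $\mathcal F$ below is nonempty, the parallel algorithm converges weakly to a point of $\mathcal F$, and the hybrid algorithm converges strongly to $P_{\mathcal F}x_1$.

### 5.1 Split common null points

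Let $E_1,\dots,E_N$ be maximal monotone operators on $H_2$, and let $r>0$. The mappings $T_j=J_r^{E_j}$ are nonexpansive with $F(T_j)=E_j^{-1}(0)$, so

$$\mathcal F=\Big(\bigcap_iB_i^{-1}(0)\Big)\cap L^{-1}\Big(\bigcap_jE_j^{-1}(0)\Big).$$

### 5.2 Split feasibility with multiple sets

Let $K_i\subset H_1$ and $Q_j\subset H_2$ be nonempty, closed and convex. Take $T_j=P_{Q_j}$, and let $B_i$ be the normal cone operator of $K_i$, whose resolvents all equal $P_{K_i}$. Then $\mathcal F=(\bigcap_iK_i)\cap L^{-1}(\bigcap_jQ_j)$.

## 6 Examples

The first example shows that Theorems 3.5 and 4.2 of [5] do not hold as printed.

**Example 6.1** Let $H_1=H_2=\mathbb R$, $M=N=1$, $L=T_1=I$, $A_1=I/\alpha$, $B_1=0$ and $x_1=1$. Then $\mathcal F=\{0\}$ and, whatever $\lambda_n$ is,

$$y_n=x_n,\qquad z_n=(1-\beta_n/\alpha)x_n.$$

Let $\varepsilon_n\in(0,1)$ satisfy $\sum\varepsilon_n<\infty$, so that $\prod(1-\varepsilon_n)>0$.

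(i) Take $\beta_n=\alpha\varepsilon_n$. The parallel algorithm gives $x_{n+1}=(1-\varepsilon_n)x_n$. The hybrid algorithm gives, by induction, $C_{n+1}=(-\infty,(1-\varepsilon_n/2)x_n]$ and $x_{n+1}=(1-\varepsilon_n/2)x_n$. Both sequences have positive limits, which are not in $\mathcal F$.

(ii) Take $\beta_n=\alpha(2-\varepsilon_n)$. The parallel algorithm gives $x_{n+1}=-(1-\varepsilon_n)x_n$, which does not converge. So adding the assumption $\beta_n\to\beta>0$ alone does not repair the weak convergence theorem.

A set $D\subset(0,2\alpha)$ that lies in no compact subinterval contains a sequence of type (i) or (ii). Consequently, the conclusion of Theorem 3.2 holds for all data and all sequences $\{\beta_n\}\subset D$ if and only if $D$ lies in a compact subinterval of $(0,2\alpha)$.

The bound on $b$ is also sharp. With $T_1=-I$, $A_1=0$ and $\lambda_n=1=1/\|L\|^2$, the parallel algorithm gives $x_{n+1}=-x_n$.

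**Example 6.2** Hundal [19] constructed closed convex sets $K_1,K_2\subset\ell^2$ with $K_1\cap K_2=\{0\}$ and a sequence of alternating projections onto them that does not converge in norm. Let $x_1$ be a term of this sequence lying in $K_1$.

In Section 5.2 take $H_1=\ell^2$, $M=2$, $N=1$, $H_2=Q_1=\mathbb R$, $\alpha=\beta_n=1$, and any nonzero bounded linear functional $L$. Then $T_1=I$ is semi-compact and $y_n=x_n$. Each $x_n$ lies in one of the two sets, so the farthest candidate is its projection onto the other. The parallel algorithm therefore reproduces Hundal's sequence, and does not converge strongly.

## 7 Conclusions

Inequality (2.3) supplies both the descent estimate and the identification of limits, for both kinds of step in (3.2). It yields the two main theorems of [5] under corrected step size conditions that are weaker than those used in the original proofs. We have not characterized the individual sequences $\{\beta_n\}$ for which the algorithms always converge to a solution. In particular, when $\{\beta_n\}$ accumulates at $0$ or $2\alpha$, our only positive result for the parallel algorithm is Corollary 3.3.
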